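# The Complexity of Sinkhorn Barycenters: Linear in the Dimension, Doubly Exponential in the Inverse Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the cost of solving the Sinkhorn barycenter problem to global optimality in arbitrary dimension. We consider the quadratic cost, regularization $\gamma$, accuracy $\varepsilon$, and discrete input measures in the unit ball. We give a particle method that converges globally in time linear in the size of the input. When the support is unrestricted and $\varepsilon\asymp\gamma$, the remaining factor is $\exp(\exp(O(1/\gamma)))$. We prove that this double exponential is necessary under the Exponential Time Hypothesis. The cause is geometric: the barycenter can lie at distance $e^{\Omega(1/\gamma)}$ from all the data. For convex ground sets in the unit ball and $\gamma\asymp\varepsilon^p$, we show that the optimal running time is $\exp(\varepsilon^{-\kappa+o(1)})$, where $\kappa=\min\{1+p,2\}$ for $p\le2$ and $\kappa=1$ for $p>2$. Finally, we prove unconditionally that $e^{\Omega(1/\gamma)}$ particles can be necessary for inputs of size polynomial in $1/\gamma$.

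## 1 Introduction

The Sinkhorn divergence is widely used in place of the Wasserstein distance for averaging probability measures. It is smooth, convex in each argument and cheap to evaluate, so one expects its barycenters to be easier to compute, especially in high dimension. We test this expectation by proving matching upper and lower bounds.

Existing algorithms fall into three classes, according to how they treat the support.

(i) Grid methods optimize weights on a prescribed set [Janati et al., 2020]. The grid grows exponentially with the dimension $d$.

(ii) The Frank–Wolfe method of Luise et al. [2019] inserts one atom per iteration and converges globally at rate $e^{O(1/\gamma)}/t$. Each insertion requires the global minimum of a nonconvex function of $d$ variables.

(iii) Sinkhorn Descent, due to Shen et al. [2020], moves a fixed set of particles at a cost per step that is linear in $d$. It reaches stationarity, but its global guarantee assumes a fully supported accumulation point. Global convergence of the related Wasserstein flow has been proved for a Gaussian target and a nonsingular Gaussian start [Hardion and Lacombe, 2026].

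The work of Shen et al. raises the question that we answer here. Can linear dependence on $d$ be combined with global optimality on every instance, and at what price in $\varepsilon$ and $\gamma$? Our contributions are the following.

- We give a method, *Sinkhorn Descent with Births* (SDB), that finds an $\varepsilon$-optimal barycenter in time linear in the input size. On a convex ground set in the unit ball, the remaining factor is $\exp(O(1/(\varepsilon\gamma)))$ (Theorem 4.1).
- Our main result concerns free support. At accuracy $\varepsilon\asymp\gamma$, the optimal dependence on $\gamma$ is $\exp(\exp(\Theta(1/\gamma)))$ (Theorem 4.2). At the same accuracy, a Wasserstein barycenter takes only $(\text{input size})^{O(1/\gamma)}$ time.
- For bounded convex ground sets, we find the optimal exponent for every scaling $\gamma\asymp\varepsilon^p$, $p\ge0$ (Theorem 4.3). It is not monotone in $p$, and it jumps at $p=2$.
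- Without any complexity hypothesis, we show that every near-optimal measure may be exponentially far from the data, or may need exponentially many atoms (Theorem 5.1). Shen et al. ask whether the factor $e^{1/\gamma}$ in their bounds can be removed. For global optimality, no particle method can remove it.

**Notations.** Let $B_R$ be the closed Euclidean ball of radius $R$ about the origin. Let $\mathcal M(\mathcal X)$ be the set of compactly supported probability measures on $\mathcal X$. We write $m_2(\alpha)=\int\|x\|^2d\alpha$, $W_2$ for the Wasserstein distance, $I(X;Z)$ for mutual information, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\operatorname{avg}$ denotes a uniform average. Logarithms are natural, and $C$ is an absolute constant that may change from line to line.

### 1.1 Related Work on the Complexity of Barycenters

Altschuler and Boix-Adserà [2022] proved that Wasserstein barycenters are NP-hard to compute, even to inverse-polynomial accuracy. Their result also applies to regularizations so small that they do not affect the optimal value. On the other hand, consider $n$ measures with $N$ atoms each. They have a Wasserstein barycenter with at most $nN$ atoms, all in the convex hull of the data [Anderes et al., 2016]. A $(1+\varepsilon)$-approximation can be found in time $(nN)^{O(1/\varepsilon)}\mathrm{poly}(d)$ [Wang and Xie, 2025]. Our lower bounds for free support and for $0<p\le 2$ exceed this running time, so they are not inherited from the unregularized problem.

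Chizat and Vaškevičius [2023] give grid-free guarantees for doubly regularized barycenters, a family that does not include the Sinkhorn barycenter. We know of no earlier dimension-free global guarantee for the Sinkhorn barycenter.

Several of our tools are borrowed. The Hilbert space treatment of the self-transport term comes from Feydy et al. [2019]. The combination of gluing and data processing follows Eckstein and Nutz [2022]. The subsampling in Lemma 4.1 is Maurey's empirical method. Encoding agreement in the norm of an average of atoms, as in Appendix C.3, is in the spirit of Altschuler and Boix-Adserà [2022]. Remark 3.1 credits the ingredients of the algorithm.

## 2 Sinkhorn Barycenter

For $\gamma>0$, define the regularized transport cost and the Sinkhorn divergence by
$$
\mathrm{OT}_\gamma(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int\tfrac12\|x-y\|^2d\pi+\gamma\,\mathrm{KL}(\pi\|\alpha\otimes\beta),
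$$
$$
\mathbb S_\gamma(\alpha,\beta)=\mathrm{OT}_\gamma(\alpha,\beta)-\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\gamma(\beta,\beta),
$$
where $\Pi(\alpha,\beta)$ is the set of couplings. The barycenter problem on a ground set $\mathcal X\subseteq\mathbb R^d$ is
$$
\mathrm{OPT}_\gamma(\mathcal X)=\inf_{\alpha\in\mathcal M(\mathcal X)}\mathcal S_\gamma(\alpha),\qquad \mathcal S_\gamma(\alpha)=\frac1n\sum_{i=1}^n\mathbb S_\gamma(\alpha,\beta_i).\tag{1}
$$
Setting $\gamma=0$ gives the Wasserstein barycenter problem. A measure in $\mathcal M(\mathcal X)$ is *$\varepsilon$-optimal* if its objective is at most $\mathrm{OPT}_\gamma(\mathcal X)+\varepsilon$.

The second moments cancel in $\mathbb S_\gamma$, so we work with
$$
J(\alpha,\beta)=\max_{X\sim\alpha,\;Y\sim\beta}\ \mathbb E[X\cdot Y]-\gamma I(X;Y),\qquad J(\alpha)=J(\alpha,\alpha).
$$
Then $\mathcal S_\gamma(\alpha)=\Phi(\alpha)+\frac12\operatorname{avg}_iJ(\beta_i)$, where
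$$
\Phi(\alpha)=\tfrac12J(\alpha)-\operatorname{avg}_iJ(\alpha,\beta_i).\tag{2}
$$

**The Dual Formulation of $J$.** We recall standard facts from Feydy et al. [2019]. There are potentials $\varphi,\psi$, unique up to opposite additive constants, such that on all of $\mathbb R^d$,
$$
\varphi(x)=\gamma\log\int e^{(x\cdot y-\psi(y))/\gamma}d\beta(y),\qquad\psi(y)=\gamma\log\int e^{(x\cdot y-\varphi(x))/\gamma}d\alpha(x).\tag{3}
$$
The optimal coupling has density $e^{(x\cdot y-\varphi(x)-\psi(y))/\gamma}$ with respect to $\alpha\otimes\beta$, and $J(\alpha,\beta)=\int\varphi\,d\alpha+\int\psi\,d\beta$. When $\beta=\alpha$, we take $\varphi=\psi$ and call this function $u$. Write $(\varphi_i,\psi_i)$ for the potentials of $(\alpha,\beta_i)$. The first variation of $\Phi$ at $\alpha$ is
$$
V=u-\operatorname{avg}_i\varphi_i.\tag{4}
$$

For nonzero, finite, compactly supported positive measures $a,b$, put
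$$
\Lambda_a(x)=\gamma\log\int e^{x\cdot y/\gamma}da(y),\qquad\langle a,b\rangle=\iint e^{x\cdot y/\gamma}da(x)\,db(y).
$$
The kernel $e^{x\cdot y/\gamma}$ is positive definite, so $\langle\cdot,\cdot\rangle$ satisfies the Cauchy–Schwarz inequality.

**Lemma 2.1.** *Let $\alpha,\alpha',\beta\in\mathcal M(\mathbb R^d)$.*

*(i) $J(\alpha,\beta)\le\int\Lambda_\beta\,d\alpha\le\gamma\log\langle\alpha,\beta\rangle$. The first inequality is an equality if $\beta$ is discrete and some group of orthogonal maps preserves both measures and is transitive on the atoms of $\beta$.*

*(ii) For every $a$, we have $\frac12J(\alpha)\ge\int\Lambda_a\,d\alpha-\frac\gamma2\log\langle a,a\rangle$. For $a=e^{-u/\gamma}\alpha$, equality holds, with $\Lambda_a=u$ and $\langle a,a\rangle=1$.*

*(iii) If $X\sim\alpha$ and $Z$ is any random variable, then $J(\alpha)\ge\mathbb E\|\mathbb E[X|Z]\|^2-\gamma I(X;Z)$. In particular $J(\alpha)\ge\|\mathbb EX\|^2\ge0$, and $J(\alpha)\ge m_2(\alpha)-\gamma\log k$ if $\alpha$ has at most $k$ atoms.*

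*(iv) $|J(\alpha,\beta)-J(\alpha',\beta)|\le W_2(\alpha,\alpha')\,m_2(\beta)^{1/2}$.*

The proof is in Appendix A. At $\gamma=0$, the term $J(\alpha)$ in (2) equals $m_2(\alpha)$ and holds the barycenter near the data. For $\gamma>0$, part (i) shows that a measure of high entropy can have a huge second moment while $J(\alpha)$ is almost zero. This effect drives our lower bounds.

## 3 Methodology

The method has two steps. We first reduce the free-support problem to a ball whose radius does not depend on the input. We then solve the problem on any bounded convex set. The following assumption is in force throughout.

**Assumption 3.1.** Each $\beta_i$ has at most $N$ atoms, where $N\ge2$, and they lie in $B_1\cap\mathcal X$. The set $\mathcal X$ is closed and convex. The parameters satisfy $0<\gamma\le1$ and $0<\varepsilon\le1/2$.

**Alternative Formulation.** A Sinkhorn barycenter need not lie in the convex hull of the data, so restricting (1) to a bounded set requires an argument.

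**Proposition 3.1 (Localization).** *For $R=Ce^{101/\gamma}\varepsilon^{-7}$ and all $d,n,N$,*
$$
\mathrm{OPT}_\gamma(B_R)\le\mathrm{OPT}_\gamma(\mathbb R^d)+\varepsilon.
$$

The proof is in Appendix B.1. It derives from the optimality condition that a barycenter is sub-Gaussian in every direction, with constants independent of $d$. This allows us to project it onto boundedly many principal directions of the data.

**Algorithm Derivation.** Let $\mathcal X\subseteq B_R$ with $R\ge1$. A Frank–Wolfe step adds mass at a minimizer of $V=u-\varphi$, where $\varphi=\operatorname{avg}_i\varphi_i$. Both $u$ and $\varphi$ are convex. The field $-\nabla V$ is the one that Sinkhorn Descent smooths and follows. It consists of an attraction $\nabla\varphi$ and a self-interaction $-\nabla u$.

We freeze the attraction at its value at a random Gaussian point. A new particle then descends a convex function. The Gaussian point is typically far from the minimizer of $V$. Nevertheless, it supplies a good enough attraction with a probability that does not depend on $d$.

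**Proposition 3.2 (Gaussian Birth).** *Let $\varphi=\operatorname{avg}_i\Lambda_{b_i}$, where each $b_i$ is a positive measure with at most $N$ atoms in $B_1$. Let $u$ be continuous, let $\delta>0$, and set*
$$
r^2=\max\Big\{\frac{\delta\gamma}{8},\ \frac{\delta^2}{128\log N}\Big\}.\tag{5}
$$
*Draw $z\sim\mathcal N(0,r^2I_d)$. With probability at least $\frac12e^{-R^2/(2r^2)}$, every $\delta$-minimizer of $u(x)-\nabla\varphi(z)\cdot x$ over $\mathcal X$ is a $2\delta$-minimizer of $u-\varphi$ over $\mathcal X$.*

The proof is in Appendix B.2.

> **Algorithm 1: Sinkhorn Descent with Births (SDB)**
>
> **Input:** $\{\beta_i\}_{i=1}^n$, $\mathcal X\subseteq B_R$, $\gamma$, $\varepsilon$.
>
> Set $\delta=\varepsilon/24$, $r$ as in (5), $T=\lceil96e^{6R^2/\gamma}/\varepsilon\rceil$ and $K=\lceil2e^{R^2/(2r^2)}\log(3T)\rceil$. Let $\alpha^0$ be the Dirac mass at an atom of $\beta_1$.
>
> **For** $t=0,\dots,T-1$:
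> 1. Compute the potentials $u,\varphi_1,\dots,\varphi_n$ of $\alpha^t$ to uniform accuracy $\delta$, up to additive constants.
> 2. Draw independent $z_1,\dots,z_K\sim\mathcal N(0,r^2I_d)$. For each $k$, find a $\delta$-minimizer $x_k\in\mathcal X$ of $u(x)-\nabla\varphi(z_k)\cdot x$.
> 3. Let $x$ be the $x_k$ with the least value of $u-\varphi$. Set $\alpha^{t+1}=\frac t{t+2}\alpha^t+\frac2{t+2}\delta_x$.
>
> **Output:** $\alpha^T$.

**Remark 3.1.** The outer loop is that of Luise et al. [2019]. Linearizing one convex part is the basic step of difference-of-convex programming [Pham Dinh and Le Thi, 1997]. The Gaussian shift in the proof of Proposition 3.2 is the device behind the dual Sudakov inequality [Ledoux and Talagrand, 1991].

## 4 Analysis

Upper bounds count arithmetic operations, including exponentials, logarithms and Gaussian draws. A bounded ground set is accessed by minimizing linear functions over it. For the sets used in our lower bounds, this takes $O(d)$ operations.

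The time lower bounds concern the estimation of the optimal value. They use the randomized Exponential Time Hypothesis, in the form given by the sparsification lemma [Impagliazzo et al., 2001].

**Assumption 4.1 (ETH).** For some $c>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $\ell$ clauses in time $O(2^{c\ell})$.

### 4.1 Finite Time Global Convergence

**Theorem 4.1 (Convergence).** *Let $\mathcal X\subseteq B_R$ with $R\ge1$. With probability at least $2/3$, SDB returns an $\varepsilon$-optimal measure. The number of operations and linear minimizations is at most*
$$
dnN\cdot\exp\Big(CR^2\Big[\frac1\gamma+\min\Big\{\frac1{\varepsilon\gamma},\frac{\log N}{\varepsilon^2}\Big\}\Big]\Big).
$$
*Estimating $\mathrm{OPT}_\gamma(\mathcal X)$ within $\varepsilon$ costs at most a further factor $N$.*

The proof is in Appendix B.3. Nothing is assumed about the iterates or the support of the barycenter.

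### 4.2 Free Support Analysis

**Theorem 4.2 (Doubly Exponential Complexity).** *Let $\mathcal X=\mathbb R^d$.*

*(i) With probability at least $2/3$, an $\varepsilon$-optimal measure can be computed in*
$$
dnN\cdot\exp\big(e^{C/\gamma}\varepsilon^{-15}\big)
$$
*operations. Estimating the optimal value costs at most a further factor $N$.*

*(ii) There is a constant $c_0>0$ such that, under ETH, no randomized algorithm estimates $\mathrm{OPT}_\gamma(\mathbb R^d)$ within $c_0\gamma$ in time*
$$
(dnN)^{O(e^{1/(40\gamma)})}.
$$
*This holds even for uniform input measures whose atoms have coordinates in $\{0,\pm\frac12\}$.*

Part (i) is Theorem 4.1 applied to the ball of Proposition 3.1. Part (ii) is proved in Appendix C.2. Together they show that the optimal dependence on $\gamma$ is $\exp(\exp(\Theta(1/\gamma)))$ at every accuracy between $e^{-1/\gamma}$ and $c_0\gamma$.

The reduction stores a coloring of a graph with $e^{\Theta(1/\gamma)}$ vertices in a single point, using one coordinate of constant size per vertex. Each coordinate is placed at a random address, which makes the self-transport term small.

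### 4.3 Bounded Ground Sets

For very small $\gamma$, problem (1) reduces to the Wasserstein problem, uniformly in the dimension.

**Lemma 4.1 (Dimension-Free Bias).** *Let $h=\gamma\log N$. Then $\mathcal S_\gamma\le\mathcal S_0+h$, and*
$$
\mathrm{OPT}_0(\mathcal X)-\sqrt h-h\ \le\ \mathrm{OPT}_\gamma(\mathcal X)\ \le\ \mathrm{OPT}_0(\mathcal X)+h.
$$
*If $h\le\varepsilon^2/16$, an $\varepsilon$-optimal measure and an $\varepsilon$-accurate value can be computed in time $(nN)^{O(1/\varepsilon)}\mathrm{poly}(d)$.*

The proof is in Appendix B.4. Now fix $p\ge0$ and a sufficiently small constant $\gamma_0>0$. Let $\mathcal P_p$ be the class of instances with
$$
\mathcal X\subseteq B_1,\qquad d,n,N\le\varepsilon^{-10},\qquad\tfrac12\gamma_0\varepsilon^p\le\gamma\le\gamma_0\varepsilon^p.
$$

**Theorem 4.3 (Optimal Exponent).** *Define*
$$
\kappa(p)=\begin{cases}1+p,&0\le p\le1,\\2,&1\le p\le2,\\1,&p>2.\end{cases}
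$$
*On $\mathcal P_p$, an $\varepsilon$-optimal measure and an $\varepsilon$-accurate value can be computed in randomized time $\exp(\varepsilon^{-\kappa(p)+o(1)})$ as $\varepsilon\to0$. Under ETH, the value cannot be estimated within $\varepsilon$ in time $\exp(O(\varepsilon^{-\kappa'}))$ for any $\kappa'<\kappa(p)$.*

*For $p\ge1$, the lower bound holds with $\mathcal X=B_1$. For $p<1$, it holds for an explicit polytope that depends only on $d$.*

The upper bound follows from Theorem 4.1 for $p\le2$ and from Lemma 4.1 for $p>2$. The lower bound is proved in Appendix C.3. Thus SDB has the optimal exponent from fixed regularization down to $\gamma\asymp\varepsilon^2$.

## 5 Examples

One family of inputs shows the underlying geometry. Let $d=nL$, with standard basis $e_{i,l}$, and let $\beta_i$ be uniform on $\{\pm e_{i,l}:1\le l\le L\}$. Every Wasserstein barycenter of these measures lies on the sphere of radius $n^{-1/2}$.

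**Theorem 5.1.** *The following hold for all sufficiently small $\gamma$.*

*(i) (Escape.) Let $\mathcal X=\mathbb R^d$, $n=\lfloor e^{1/(16\gamma)}\rfloor$ and $L=\lfloor e^{1/(4\gamma)}\rfloor$. Every $\frac1{10}$-optimal measure $\alpha$ satisfies $\int\|x\|\,d\alpha\ge e^{1/(40\gamma)}$.*

*(ii) (Number of particles.) Let $\mathcal X=B_1$ and $n=L=\lceil1/\gamma\rceil$. Every $\frac13\sqrt\gamma$-optimal measure has more than $e^{1/(16\gamma)}$ points in its support.*

The proof is in Appendix C.4. Part (i) shows that the radius in Proposition 3.1 must be exponential in $1/\gamma$. In part (ii), the inputs have $2d$ atoms in total, yet accuracy of order $d^{-1/4}$ requires $e^{\Omega(\sqrt d)}$ particles. In particular, the exponential factor in the Frank–Wolfe rate of Luise et al. [2019] is necessary even for inputs of polynomial size.

## 6 Broader Impact

These are worst-case results, and the constants in SDB are too large for direct use. They do suggest a precaution. In high dimension, a support constraint can change both the Sinkhorn barycenter and its computational cost, so it should be treated as part of the model.

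## A Preliminaries on the Functional $J$

We prove Lemma 2.1.

(i) Disintegrate a coupling as $\pi_x(dy)\,\alpha(dx)$. The Gibbs variational principle gives
$$
\int x\cdot y\,d\pi_x(y)-\gamma\mathrm{KL}(\pi_x\|\beta)\le\Lambda_\beta(x),
$$
with equality for $\pi_x=e^{(x\cdot y-\Lambda_\beta(x))/\gamma}\beta$. Integration gives the first inequality, and Jensen's inequality gives the second. Under the symmetry assumption, this choice of $\pi_x$ has an invariant second marginal on the atoms of $\beta$. That marginal is uniform and equals $\beta$, so the bound is attained.

(ii) Let $b=e^{-u/\gamma}\alpha$. Equation (3) gives $\Lambda_b=u$ and $\langle b,b\rangle=1$. Also $\int u\,d\alpha=\frac12J(\alpha)$. By the Jensen and Cauchy–Schwarz inequalities,
$$
\int(\Lambda_a-u)\,d\alpha\le\gamma\log\int e^{(\Lambda_a-u)/\gamma}d\alpha=\gamma\log\langle a,b\rangle\le\tfrac\gamma2\log\langle a,a\rangle.
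$$

(iii) Let $X'$ be a conditionally independent copy of $X$ given $Z$. Then $\mathbb E[X\cdot X']=\mathbb E\|\mathbb E[X|Z]\|^2$, and $I(X;X')\le I(X;Z)$ by data processing. The two special cases take $Z$ constant and $Z=X$.

(iv) Form a Markov chain $X'\to X\to Y$ in which $(X',X)$ is optimal for $W_2(\alpha',\alpha)$ and $(X,Y)$ is optimal for $J(\alpha,\beta)$. Then $I(X';Y)\le I(X;Y)$ and $|\mathbb E[(X-X')\cdot Y]|\le W_2(\alpha,\alpha')m_2(\beta)^{1/2}$. This gives one inequality. Exchanging $\alpha$ and $\alpha'$ gives the other. ∎

We use one more observation repeatedly. Glue the optimal couplings for $J(\alpha,\beta_i)$ along $X\sim\alpha$ to obtain $(X,Y_1,\dots,Y_n)$, and set $\bar Y=\operatorname{avg}_iY_i$. Since mutual information is nonnegative,
$$
\Phi(\alpha)\ge\tfrac12J(\alpha)-\mathbb E[X\cdot\bar Y].\tag{6}
$$

## B Proof of the Upper Bounds

### B.1 Proof of Proposition 3.1

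Fix any $\rho\ge1$, and let $\alpha$ minimize $\Phi$ over $\mathcal M(B_\rho)$. A minimizer exists by compactness and Lemma 2.1(iv). It suffices to find $\alpha''\in\mathcal M(B_R)$ with $\Phi(\alpha'')\le\Phi(\alpha)+\varepsilon$, where $R$ does not depend on $\rho$.

**Step 1: the self-transport term is bounded.** Put $j=J(\alpha)$, and let $(X,Y)$ be optimal for $J(\alpha,\beta_i)$. Since $\|Y\|\le1$, Lemma 2.1(iii) gives
$$
\mathbb E[X\cdot Y]\le\tfrac14\mathbb E\|\mathbb E[X|Y]\|^2+1\le\tfrac14\big(j+\gamma I(X;Y)\big)+1.
$$
Hence $J(\alpha,\beta_i)\le j/4+1$. From $\Phi(\alpha)\le\Phi(\delta_0)=0$ we get $j/2\le j/4+1$. Thus $j\le4$ and $\|\mathbb EX\|\le2$.

**Step 2: exponential moments.** Normalize the potentials by $\int\varphi_i\,d\alpha=j/2$. Then $\int\psi_i\,d\beta_i=J(\alpha,\beta_i)-j/2\le1$. Let $\bar y_i$ be the mean of $\beta_i$. Jensen's inequality in (3) gives
$$
\psi_i(y)\ge y\cdot\mathbb EX-j/2\ge-4\quad(y\in B_1),\qquad\varphi_i(x)\ge x\cdot\bar y_i-1.\tag{7}
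$$
By optimality, the first variation (4) satisfies $V\ge\int V\,d\alpha=0$ on $B_\rho$. Therefore $u=\operatorname{avg}_i\varphi_i$ holds $\alpha$-almost everywhere. Let $\bar\beta=\operatorname{avg}_i\beta_i$. Convexity of the exponential, (3) and (7) give
$$
e^{u(x)/\gamma}\le e^{4/\gamma}\int e^{x\cdot y/\gamma}d\bar\beta(y)\qquad\alpha\text{-a.e.}\tag{8}
$$
Let $a=e^{-u/\gamma}\alpha$. Since $\langle a,a\rangle=1$, we have $\int e^{x\cdot w/\gamma}da=\langle a,\delta_w\rangle\le e^{\|w\|^2/(2\gamma)}$ for every $w$. Combining this with (8),
$$
\int e^{x\cdot w/\gamma}d\alpha(x)\le\exp\Big(\frac{4+\frac12(1+\|w\|)^2}{\gamma}\Big).\tag{9}
$$

**Step 3: three dimension-free estimates.** By (7), the optimal coupling $\pi_i$ has density at most $e^{(x\cdot(y-\bar y_i)+5)/\gamma}$. Applying (9) with $w=2(y-\bar y_i)$, which has norm at most $4$, gives
$$
\Big\|\frac{d\pi_i}{d(\alpha\otimes\beta_i)}\Big\|^2_{L^2(\alpha\otimes\beta_i)}\le e^{27/\gamma}.\tag{10}
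$$

Next, every term of the series $1=\langle a,a\rangle=\sum_k\frac1{k!\gamma^k}\iint(x\cdot x')^k\,da\,da$ is nonnegative. Hence $\iint(x\cdot x')^4\,da\,da\le24$. By (8) and (9), $\int e^{2u/\gamma}da=\int e^{u/\gamma}d\alpha\le e^{10/\gamma}$. For $\Sigma=\int xx^\top d\alpha$, Cauchy–Schwarz now gives
$$
\|\Sigma\|_F^2=\iint(x\cdot x')^2e^{(u(x)+u(x'))/\gamma}\,da\,da\le5e^{10/\gamma}.\tag{11}
$$

Finally, let $v$ be a unit vector. Using $t^4\le24\cosh t$ and (9) with $w=\pm\gamma v$,
$$
\int(x\cdot v)^4d\alpha\le24e^{6/\gamma}.\tag{12}
$$

**Step 4: projection.** Let $D=\lceil(4e^{16/\gamma}/\varepsilon)^4\rceil$. Let $P$ be the orthogonal projection onto the top $D$ eigenvectors of $\bar\Sigma=\int yy^\top d\bar\beta$, with $P=I_d$ if $d\le D$. Put $Q=I_d-P$ and $\alpha'=P_\sharp\alpha$. Since $\operatorname{tr}\bar\Sigma\le1$, we have $\|Q\bar\Sigma Q\|_F^2\le1/D$.

Data processing gives $J(\alpha',\beta_i)\ge J(\alpha,\beta_i)-\int|x\cdot Qy|\,d\pi_i$. By (10), (11), Cauchy–Schwarz and concavity of the square root,
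$$
\operatorname{avg}_i\int|x\cdot Qy|\,d\pi_i\le e^{27/(2\gamma)}\big(\operatorname{tr}(\Sigma Q\bar\Sigma Q)\big)^{1/2}\le2e^{16/\gamma}D^{-1/4}\le\frac\varepsilon2.
$$
The self-potential $u'$ of $\alpha'$ satisfies $u'(x)=u'(Px)$ by (3). Lemma 2.1(ii), applied with the measure $e^{-u'/\gamma}\alpha'$, gives $\frac12J(\alpha)\ge\int u'\,d\alpha=\frac12J(\alpha')$. Hence $\Phi(\alpha')\le\Phi(\alpha)+\varepsilon/2$.

**Step 5: truncation.** By (12), $\int\|x\|^4d\alpha'\le\mu:=24D^2e^{6/\gamma}$. Obtain $\alpha''$ by moving the mass of $\alpha'$ outside $B_R$ to the origin. Then $W_2(\alpha',\alpha'')\le\mu^{1/2}/R$, and both second moments are at most $\mu^{1/2}$. Lemma 2.1(iv), applied in each argument, gives
$$
|\Phi(\alpha'')-\Phi(\alpha')|\le(1+\mu^{1/4})\mu^{1/2}/R\le2\mu^{3/4}/R.
$$
This is at most $\varepsilon/2$ once $R\ge4\mu^{3/4}/\varepsilon$, and $4\mu^{3/4}/\varepsilon\le Ce^{101/\gamma}\varepsilon^{-7}$. ∎

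### B.2 Proof of Proposition 3.2

Let $g$ be a standard Gaussian vector. For all $x$ and $t>0$,
$$
0\le\mathbb E\varphi(x+tg)-\varphi(x)\le\min\big\{t^2/(2\gamma),\ t\sqrt{2\log N}\big\}.\tag{13}
$$
The lower bound follows from convexity. For the first upper bound, move the expectation inside the logarithm in $\Lambda_{b_i}$. For the second, bound $\Lambda_{b_i}(x+tg)-\Lambda_{b_i}(x)$ by $t\max_y g\cdot y$, where $y$ ranges over the atoms of $b_i$.

Let $x^*$ minimize $u-\varphi$ on $\mathcal X$, and define
$$
H(w)=\varphi(x^*)-\varphi(x^*+w)+\nabla\varphi(x^*+w)\cdot w.
$$
Convexity gives $0\le H(w)\le\varphi(x^*)-2\varphi(x^*+w)+\varphi(x^*+2w)$. By (13) and (5),
$$
\mathbb EH(rg)\le\min\{2r^2/\gamma,\ 2r\sqrt{2\log N}\}\le\delta/4.
$$
By Markov's inequality, the symmetric set $A=\{w:H(w)\le\delta,\ H(-w)\le\delta\}$ satisfies $\mathbb P(rg\in A)\ge1/2$. Shifting the Gaussian density and using the symmetry of $A$,
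$$
\mathbb P(z-x^*\in A)=e^{-\|x^*\|^2/(2r^2)}\,\mathbb E\big[\cosh(g\cdot x^*/r)\mathbf 1_A(rg)\big]\ge\tfrac12e^{-R^2/(2r^2)}.
$$
On this event, let $v=\nabla\varphi(z)$, and let $x$ be a $\delta$-minimizer of $u(x)-v\cdot x$. Then
$$
\begin{aligned}
u(x)-\varphi(x)&\le u(x)-\varphi(z)-v\cdot(x-z)\\
&\le u(x^*)-\varphi(z)-v\cdot(x^*-z)+\delta\\
&=u(x^*)-\varphi(x^*)+H(z-x^*)+\delta.
\end{aligned}
$$
Since $H(z-x^*)\le\delta$, the claim follows. ∎

### B.3 Proof of Theorem 4.1

We use the following result of Luise et al. [2019, Theorems 3–5]. Suppose the cost is at most $D_c$ on the compact ground set, and each Frank–Wolfe step inserts a $\tau$-minimizer of the first variation. Then the suboptimality after $T$ steps is at most $48\gamma e^{3D_c/\gamma}/(T+2)+2\tau$. Here $D_c\le2R^2$.

**Potentials.** Sinkhorn's iteration contracts Hilbert's projective metric by a factor at most $\tanh(R^2/\gamma)$ [Franklin and Lorenz, 1989]. So $e^{O(R^2/\gamma)}\log(1/\delta)$ iterations give the potentials at the atoms within $\delta$, up to constants. Inserting these values in (3) defines convex functions on $\mathbb R^d$ with the same uniform accuracy. The computed $\varphi_i$ have the form required by Proposition 3.2.

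**Correctness.** By Proposition 3.2 and the choice of $K$, each round finds a $2\delta$-minimizer of the computed first variation, except with conditional probability at most $1/(3T)$. The computed and exact first variations differ by at most $2\delta$, up to a constant. Thus $\tau=6\delta$ in all rounds with probability at least $2/3$. The suboptimality is then at most $\varepsilon/2+12\delta=\varepsilon$.

**Cost.** A Sinkhorn iteration for all inputs costs $O(dT(T+nN))$. Evaluating $u$, $\varphi$ and their gradients costs $O(d(T+nN))$. The function $u$ is convex and $(R^2/\gamma)$-smooth. The conditional gradient method therefore solves each problem in step 2 in $O(R^4/(\gamma\delta))$ iterations. The total cost is $dnN\cdot K\cdot(e^{R^2/\gamma}/\varepsilon)^{O(1)}$, which is within the stated bound.

To estimate the value, run SDB with accuracy $\varepsilon/2$ and evaluate $\mathcal S_\gamma(\alpha^T)$ within $\varepsilon/2$ by Sinkhorn's iteration. The terms $J(\beta_i)$ account for the extra factor $N$. ∎

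### B.4 Proof of Lemma 4.1

Every coupling with $\beta_i$ has mutual information at most $\log N$, and $\mathrm{OT}_\gamma\ge0$. Hence $\mathcal S_\gamma\le\mathcal S_0+h$.

For the lower bound, we use the multimarginal formula of Agueh and Carlier [2011],
$$
\mathrm{OPT}_0(\mathcal X)=\tfrac12\operatorname{avg}_im_2(\beta_i)-\tfrac12\max_{Y_i\sim\beta_i}\mathbb E\|\bar Y\|^2.\tag{14}
$$
It holds on $\mathcal X$ because $\bar Y\in\mathcal X$ by convexity.

Fix $\alpha$, and take $(X,Y_1,\dots,Y_n)$ as in (6). Draw $k=\lceil h^{-1/2}\rceil$ independent uniform indices. Let $Z$ record these indices and the corresponding $Y_i$, and let $\hat Y$ be the average of these $k$ vectors. Then $I(X;Z)\le k\log N$ and $\mathbb E\|\hat Y\|^2\le\mathbb E\|\bar Y\|^2+1/k$. By Lemma 2.1(iii),
$$
\mathbb E[X\cdot\bar Y]=\mathbb E\big[\mathbb E[X|Z]\cdot\hat Y\big]\le\tfrac12\big(J(\alpha)+kh\big)+\tfrac12\big(\mathbb E\|\bar Y\|^2+1/k\big).
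$$
With (6), this gives $\Phi(\alpha)\ge-\frac12\mathbb E\|\bar Y\|^2-\sqrt h-h/2$. Adding $\frac12\operatorname{avg}_iJ(\beta_i)\ge\frac12\operatorname{avg}_im_2(\beta_i)-h/2$ and using (14) proves the lower bound.

Now suppose $h\le\varepsilon^2/16$. The algorithm of Wang and Xie [2025] gives, in the stated time, a discrete measure $\hat\alpha$ with $\mathcal S_0(\hat\alpha)\le(1+\varepsilon)\mathrm{OPT}_0\le\mathrm{OPT}_0+\varepsilon/2$. Replace each atom $x$ by $\operatorname{avg}_i\mathbb E[Y_i|X=x]$, computed under optimal couplings. This puts the support in $\mathcal X$ and does not increase $\mathcal S_0$. Then
$$
\mathcal S_\gamma(\hat\alpha)\le\mathrm{OPT}_\gamma(\mathcal X)+\varepsilon/2+\sqrt h+2h\le\mathrm{OPT}_\gamma(\mathcal X)+\varepsilon,
$$
and $\mathcal S_0(\hat\alpha)$ is within $\varepsilon$ of $\mathrm{OPT}_\gamma(\mathcal X)$. ∎

## C Proof of the Lower Bounds

### C.1 The Coloring Instances

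We start from the quasi-linear PCP theorem [Dinur, 2007], combined with the linear-size gap reductions to bounded-degree 3-coloring [Papadimitriou and Yannakakis, 1991; Petrank, 1994; Bogdanov et al., 2002].

**Fact C.1.** *There are constants $\Delta\in\mathbb N$ and $\zeta\in(0,1)$ with the following property. A polynomial-time reduction maps a 3-CNF formula with $\ell$ clauses to a loopless $\Delta$-regular multigraph $G$ on $m\le\ell\,\mathrm{polylog}\,\ell$ vertices. If the formula is satisfiable, $G$ is 3-colorable (YES). Otherwise, every 3-coloring leaves at least a fraction $\zeta$ of the edges monochromatic (NO).*

The cited results give bounded degree. To obtain regularity, take two copies of the graph and join each vertex $v$ to its twin by $\Delta-\deg v$ parallel edges. A proper coloring extends by shifting the colors cyclically in the second copy, and the gap changes by a constant factor.

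Under ETH, the two cases cannot be distinguished in time $\exp(O(m^c))$ for any $c<1$. In Appendices C.1–C.3, asymptotic notation refers to $m\to\infty$. The edge set $E$ has $\Delta m/2$ elements.

**Inputs.** Given $L\in\mathbb N$, use coordinates $(v,\sigma,l)$, where $v$ is a vertex, $\sigma\in\{1,2,3\}$ is a color, and $1\le l\le L$ is an address. Let $W_{v\sigma}=\{\pm e_{v,\sigma,l}:1\le l\le L\}$. For an edge $e=vv'$, let $\beta_e$ be uniform on the $N=24L^2$ points
$$
\tfrac12(\xi+\xi'),\qquad\xi\in W_{v\sigma},\quad\xi'\in W_{v'\sigma'},\quad\sigma\ne\sigma'.
$$

**Planted measure.** Suppose $\chi$ is a proper coloring. Draw a uniform permutation $\tau$ of the colors. Then draw independent uniform vectors $\xi_v\in W_{v,\tau\chi(v)}$. Let $\alpha_s$ be the law of $X=s\sum_v\xi_v$.

For every edge, $Y_e=\frac12(\xi_v+\xi_{v'})$ has law $\beta_e$, and $X\cdot Y_e=s$. Global color permutations and signed permutations of the addresses at each vertex preserve $\alpha_s$ and $\beta_e$. They act transitively on the atoms of $\beta_e$. Hence
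$$
J(\alpha_s,\beta_e)=\int\Lambda_{\beta_e}\,d\alpha_s,\qquad J(\alpha_s,\beta_e)\ge s-\gamma\log N.\tag{15}
$$
For two independent draws from $\alpha_s$, let $U$ count the vertices that receive the same color in both. Then $U\le m$ and $\mathbb EU=m/3$. Lemma 2.1(i) gives
$$
J(\alpha_s)\le\gamma\log\mathbb E\Big(1+\frac{\cosh(s^2/\gamma)-1}{L}\Big)^{U}.\tag{16}
$$

Every input $\beta$ used below has a transitive symmetry group, so $J(\beta)=\int\Lambda_\beta\,d\beta$ is explicit. Estimating $\mathrm{OPT}_\gamma$ is therefore equivalent to estimating $\inf\Phi$.

### C.2 Proof of Theorem 4.2(ii)

**Parameters.** Set
$$
\lambda=\frac1{\lceil200/\zeta\rceil},\qquad\eta=\frac{2\lambda}m,\qquad s=\frac14,\qquad\gamma=\frac1{\lceil32\log m\rceil}.
$$
Let $L$ be an integer within $1$ of $(\cosh(s^2/\gamma)-1)/(6\eta)$, and let $M=3L$. Since $\cosh(s^2/\gamma)=\Theta(m^2)$,
$$
M=\Theta(m^3),\qquad M\eta^2\to\infty,\qquad f_0:=\frac{\cosh(s^2/\gamma)-1}M=2\eta(1+o(1)).\tag{17}
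$$
The inputs are the measures $\beta_e$ together with $(1/\lambda-1)|E|$ copies of $\delta_0$. The instance has size polynomial in $m$. Since $J(\alpha,\delta_0)=0$,
$$
\Phi(\alpha)=\tfrac12J(\alpha)-\lambda\operatorname{avg}_eJ(\alpha,\beta_e).
$$
We compare $\Phi/\gamma$ with the explicit number
$$
\theta=2\lambda-2\lambda\log(8M\eta^2)-\lambda\log\tfrac32.
$$

**The attraction term.** For $x\in\mathbb R^d$, define
$$
f_v=\operatorname{avg}_{\sigma,l}\cosh\frac{x_{v\sigma l}}{4\gamma}-1,\qquad z_{v\sigma}=\operatorname{avg}_l\cosh\frac{x_{v\sigma l}}{2\gamma},\qquad z_v=\operatorname{avg}_\sigma z_{v\sigma}.
$$
We have $\cosh2t=1+4(\cosh t-1)+2(\cosh t-1)^2$. A sum of squares of nonnegative numbers is at most the square of their sum. Therefore
$$
z_v\le q(f_v),\qquad q(f):=1+4f+2Mf^2,\tag{18}
$$
with equality when $x$ has exactly one nonzero coordinate at $v$.

Color the vertices independently, giving $v$ the color $\sigma$ with probability $z_{v\sigma}/(3z_v)$. Let $c_e(x)$ be the probability that $e=vv'$ is monochromatic. Then
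$$
e^{\Lambda_{\beta_e}(x)/\gamma}=\tfrac16\sum_{\sigma\ne\sigma'}z_{v\sigma}z_{v'\sigma'}=\tfrac32z_vz_{v'}\big(1-c_e(x)\big).
$$
Since $G$ is regular,
$$
\frac\lambda\gamma\operatorname{avg}_e\Lambda_{\beta_e}(x)=\eta\sum_v\log z_v+\lambda\log\tfrac32+\lambda\operatorname{avg}_e\log\big(1-c_e(x)\big).\tag{19}
$$

**NO case.** Here $\operatorname{avg}_ec_e(x)\ge\zeta$ for every $x$. The last term of (19) is thus at most $-\lambda\zeta$.

Let $a$ be the law of $s\sum_v\xi_v$, where the $\xi_v$ are independent and uniform on $\bigcup_\sigma W_{v\sigma}$. Then $\Lambda_a(x)=\gamma\sum_v\log(1+f_v)$ and $\langle a,a\rangle=(1+f_0)^m$. Apply Lemma 2.1(ii) to $J(\alpha)$ and Lemma 2.1(i) to each $J(\alpha,\beta_e)$. By (18) and (19), every $\alpha\in\mathcal M(\mathbb R^d)$ satisfies
$$
\frac{\Phi(\alpha)}\gamma\ge m\inf_{f\ge0}\big[\log(1+f)-\eta\log q(f)\big]-\frac{mf_0}2-\lambda\log\tfrac32+\lambda\zeta.\tag{20}
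$$

To bound the infimum, put $b=(2M)^{-1/2}$. Then $b=o(\eta)$ by (17), and $q(f)\le2M(f+b)^2$. The derivative of $\log(1+f)-2\eta\log(f+b)$ has the sign of $f+b-2\eta(1+f)$. This function therefore attains its minimum on $[0,\infty)$ at
$$
f=\frac{2\eta-b}{1-2\eta}=2\eta(1+o(1)).
$$
It follows that the infimum in (20) is at least $2\eta-\eta\log(8M\eta^2)-o(\eta)$. Since $m\eta=2\lambda$ and $mf_0=4\lambda+o(1)$,
$$
\inf\Phi\ge\gamma\big(\theta+\lambda\zeta-o(1)\big).\tag{21}
$$

**YES case.** At every atom of $\alpha_s$, we have $f_v=f_0$ and
$$
z_v=q(f_0)=8M\eta^2(1+o(1))\to\infty.
$$
Also $z_{v\sigma}=1$ for the two colors not used at $v$. Adjacent vertices use different colors, so $c_e\le1/q(f_0)=o(1)$. By (15) and (19),
$$
\frac\lambda\gamma\operatorname{avg}_eJ(\alpha_s,\beta_e)=2\lambda\log(8M\eta^2)+\lambda\log\tfrac32+o(1).
$$
For large $m$, we have $0\le3f_0U\le13\lambda\le1$. Using $e^t\le1+t+t^2$ on $[0,1]$ in (16),
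$$
J(\alpha_s)/\gamma\le\log\mathbb Ee^{3f_0U}\le mf_0+169\lambda^2=4\lambda+169\lambda^2+o(1).
$$
Therefore
$$
\inf\Phi\le\gamma\big(\theta+85\lambda^2+o(1)\big).\tag{22}
$$

**Conclusion.** Since $85\lambda\le0.425\,\zeta$, the bounds (21) and (22) differ by at least $\lambda\zeta\gamma/2$ for large $m$. With $c_0=\lambda\zeta/5$, an estimate within $c_0\gamma$ distinguishes the two cases. Finally, $e^{1/(40\gamma)}=O(m^{4/5})$ and $dnN=m^{O(1)}$. The running time in the statement would be $\exp(O(m^{4/5}\log m))$, which contradicts ETH. ∎

### C.3 Proof of the Lower Bound in Theorem 4.3

In each range of $p$, we build an instance in $\mathcal P_p$ with $\varepsilon=m^{-1/\kappa(p)+o(1)}$. Its YES and NO values lie on opposite sides of an explicit threshold, at a distance much larger than $\varepsilon$. An algorithm with running time $\exp(O(\varepsilon^{-\kappa'}))$, where $\kappa'<\kappa(p)$, would then contradict ETH. We round $\varepsilon$ to a power of two and take $\gamma$ to be a power of two in the prescribed interval.

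**Case $p\ge1$.** Take $\mathcal X=B_1$ and the inputs $\beta_e$. Choose an arbitrary atom $Y_e=\frac12(\xi_{v,e}+\xi_{v',e})$ of each input. Their average satisfies
$$
\|\bar Y\|^2=\frac1{\Delta^2m^2}\sum_v\Big\|\sum_{e\ni v}\xi_{v,e}\Big\|^2.
$$
Call $v$ consistent if its vectors $\xi_{v,e}$ all coincide. A consistent vertex contributes $\Delta^2$ to the sum. Any other vertex contributes at most $\Delta^2-2$.

Give each consistent vertex the color of its vector, and color the rest arbitrarily. Every monochromatic edge then meets an inconsistent vertex. In the NO case, there are thus at least $\zeta m/2$ inconsistent vertices. With $\zeta'=\zeta/\Delta^2$, we obtain
$$
\|\bar Y\|^2\le\frac{1-\zeta'}m\ \ \text{(NO, any atoms)},\qquad\|\bar Y\|^2=\frac1m\ \ \text{(YES, planted coupling)}.\tag{23}
$$

*Subcase $p>2$.* Take $L=1$ and $\varepsilon\asymp1/(m\log m)$. By (14) and (23), the two cases differ in $\mathrm{OPT}_0$ by at least $\zeta'/(2m)$. Lemma 4.1 gives $|\mathrm{OPT}_\gamma-\mathrm{OPT}_0|=o(1/m)$, so the gap persists.

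*Subcase $1\le p\le2$.* Take $L=m^2$. Let $\varepsilon\asymp m^{-1/2}(\log m)^{-2}$ if $p<2$, and $\varepsilon\asymp m^{-1/2}(\log m)^{-1/4}$ if $p=2$. For large $m$,
$$
d,n,N\le\varepsilon^{-10},\qquad\gamma\ge\frac1{m\log m},\qquad\gamma\log N=o(m^{-1/2}).
$$
In the NO case, (6), (23) and $\|X\|\le1$ give $\inf\Phi\ge-(1-\zeta'/2)m^{-1/2}$.

In the YES case, take $s=m^{-1/2}$, so that $\alpha_s\in\mathcal M(B_1)$. By (16), $J(\alpha_s)\le\gamma m\cosh(\log m)/L\le\gamma$. By (15), $\Phi(\alpha_s)\le-(1-o(1))m^{-1/2}$. The gap is of order $m^{-1/2}$, which is much larger than $\varepsilon$.

**Case $0\le p<1$.** We use different inputs. Number the edges at each vertex by $j\in\{1,\dots,\Delta\}$, and use coordinates $(v,\sigma,j)$, so that $d=3\Delta m$. Let $\mathcal K\subset\mathbb R^{3\times\Delta}$ be the convex hull of the matrices with one row in $\{\pm1\}^\Delta$ and two zero rows. Choose a rational $s>0$ such that $\rho^2:=\Delta ms^2\in[\zeta/100,\zeta/48]$. Set
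$$
\mathcal X=\operatorname{conv}\big(s\mathcal K^m\cup\{\pm e_{v,\sigma,j}\}_{v,\sigma,j}\big)\subseteq B_1.
$$
This set does not depend on the edges of $G$. A linear function can be minimized over it in $O(d)$ operations.

Consider an edge $vv'$, numbered $j$ at $v$ and $j'$ at $v'$. For each ordered pair $\sigma\ne\sigma'$, include the uniform measure on $\pm y$, where $y=\frac12(e_{v,\sigma,j}+e_{v',\sigma',j'})$. This gives $n=3\Delta m$ inputs with two atoms each.

Assume $\gamma_0\le\zeta/600$, and take $\varepsilon\asymp(m\log m)^{-1/(1+p)}$. Put $\mu=s^2/(8\gamma)$. Then $\varepsilon=o(\mu)$. Because $p<1$, we also have $s=o(\gamma)$.

Let $\Lambda(x)=\operatorname{avg}_y\gamma\log\cosh(x\cdot y/\gamma)$, with the average taken over the $n$ inputs. Lemma 2.1 gives $\Phi\ge-\max_{\mathcal X}\Lambda$. Since $\Lambda$ is convex, the maximum is attained at a signed basis vector or at an extreme point of $s\mathcal K^m$.

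Each coordinate appears in exactly two inputs. At a signed basis vector, we therefore have $\Lambda\le1/n$. This is at most $\mu/2$, since $\gamma\le3\rho^2/16$.

An extreme point of $s\mathcal K^m$ defines a coloring through its nonzero rows. At a given edge, let $sa$ and $sb$ be the two columns that belong to that edge. Here $a,b\in\mathbb R^3$ are signed basis vectors, and
$$
\sum_{\sigma\ne\sigma'}(a_\sigma+b_{\sigma'})^2=4+2\sum_{\sigma\ne\sigma'}a_\sigma b_{\sigma'}.\tag{24}
$$
This quantity is at most $6$, and it equals $4$ on a monochromatic edge. Using $\log\cosh t\le t^2/2$, we conclude that $\inf\Phi\ge-(1-\zeta/3)\mu$ in the NO case.

In the YES case, fix a proper coloring. Give each edge an independent uniform sign, used at both of its ends. Let $\alpha$ be the law of the resulting extreme point of $s\mathcal K^m$. Then (24) equals $6$ on every edge, and $|x\cdot y|\le s$ for every input.

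The measure $\alpha$ is invariant under $x\mapsto-x$. The equality case of Lemma 2.1(i) and the bound $\log\cosh t\ge t^2/2-t^4/12$ give
$$
\operatorname{avg}_iJ(\alpha,\beta_i)=\int\Lambda\,d\alpha\ge\mu\Big(1-\frac{s^2}{6\gamma^2}\Big).
$$
Lemma 2.1(i) also gives
$$
J(\alpha)\le\gamma|E|\log\cosh(2s^2/\gamma)\le\Delta ms^4/\gamma=8\rho^2\mu.
$$
Hence $\Phi(\alpha)\le-(1-\zeta/12-o(1))\mu$. For large $m$, the gap is at least $\zeta\mu/5$, which is much larger than $\varepsilon$. ∎

### C.4 Proof of Theorem 5.1

Asymptotic notation now refers to $\gamma\to0$. Let $\alpha_s$ be the law of $s\sum_iY_i$, with independent $Y_i\sim\beta_i$. The natural couplings and Lemma 2.1(i) give
$$
\Phi(\alpha_s)\le\frac{\gamma n}{2L}\cosh(s^2/\gamma)-s+\gamma\log(2L).\tag{25}
$$
Every choice of one atom per input has $\|\bar Y\|=n^{-1/2}$. By (6), every $\alpha$ therefore satisfies
$$
\Phi(\alpha)\ge\tfrac12J(\alpha)-n^{-1/2}\int\|x\|\,d\alpha.\tag{26}
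$$

(i) Take $s=2/5$. Since $\frac1{16}+\frac4{25}<\frac14$, inequality (25) gives $\inf\Phi\le-\frac3{20}+o(1)$. For small $\gamma$, a $\frac1{10}$-optimal measure thus has $\Phi\le-\frac1{25}$. By (26) and $J(\alpha)\ge0$, it satisfies $\int\|x\|\,d\alpha\ge\sqrt n/25\ge e^{1/(40\gamma)}$.

(ii) Take $s=n^{-1/2}$. Then $\alpha_s\in\mathcal M(B_1)$, and (25) gives $\inf\Phi\le-(1-o(1))\sqrt\gamma$. Let $\alpha\in\mathcal M(B_1)$ be supported on at most $e^{1/(16\gamma)}$ points. If $m_2(\alpha)\le\frac14$, then (26) gives $\Phi(\alpha)\ge-\frac12\sqrt\gamma$. Otherwise, Lemma 2.1(iii) gives $J(\alpha)\ge\frac3{16}$, and so $\Phi(\alpha)\ge\frac3{32}-\sqrt\gamma>0$. In both cases, the suboptimality exceeds $\frac13\sqrt\gamma$ for small $\gamma$. ∎

## D A Discussion on the Scope of the Bounds

All results concern the quadratic cost, and three questions remain open within that setting.

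First, for $p<1$, Theorem 4.3 is sharp over the class of convex ground sets. The Euclidean ball itself may admit a smaller exponent.

Second, Theorem 4.2(ii) uses accuracy proportional to $\gamma$. At constant accuracy, we prove that the required radius is exponential in $1/\gamma$, but not that the running time is doubly exponential.

Third, we have not optimized the power $\varepsilon^{-15}$ in Theorem 4.2(i), and we do not know its best value at fixed $\gamma$.
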